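\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Envelope Proof of the Threshold Equilibrium Conditions\\ for Dynamic Pricing of an Expiring Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Problem definition:}
A seller commits to a differentiable, non-increasing price schedule for one expiring item. Strategic buyers with uniform valuations arrive by a Poisson process. \citet{ckm} characterize the regular threshold equilibria of this market by a differential equation, which is necessary, and a further condition on each buyer's set of optimal times, which they add for sufficiency. We give a simpler proof of this characterization.

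\noindent
\textbf{Methodology/results:}
By the product rule, the differential equation is the envelope formula $U'=Q$, where $U$ is a buyer's utility and $Q$ is her probability of winning. Necessity then follows from two inequalities, and sufficiency from the sign of one derivative. The further condition is not needed. One correction is required: the rule that ties go to the earliest time can fail at the single valuation $1$, and we determine exactly when it does. We also show that a schedule has at most one regular threshold equilibrium, and that constant and linear schedules have exactly one.

\noindent
\textbf{Managerial implications:}
A seller who has a regular solution of the differential equation, with its boundary conditions, does not need to search for profitable deviations by buyers. There are none.
\end{abstract}

\section{Introduction}

A buyer who watches the price of a ticket fall must weigh a better price against the chance that someone else buys first. Her decision depends on both her valuation and her arrival time. \citet{ckm} study this game through \emph{value-based threshold (VBT) strategies}, under which a buyer of valuation $v$ waits until a time $w(v)$, or buys on arrival if that time has passed. Their main result, stated as their Theorems~1 and~2, gives necessary and sufficient conditions for a regular function $w$ to induce an equilibrium under a differentiable, non-increasing schedule. The central condition is a nonlinear differential equation. We ask: \emph{why does this local equation rule out every deviation, for every arrival time?}

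\paragraph{One identity for both directions.}
We describe a deviation by the valuation that the buyer imitates, instead of the time that she picks. Let $Q(x)$ and $U(x)$ be the winning probability and the utility of valuation $x$ at its target time $w(x)$. A buyer of valuation $v$ who imitates $x$ earns
\[
U(x)+(v-x)Q(x),
\]
and the differential equation says exactly that $U'=Q$. If no imitation pays, the difference quotients of $U$ are squeezed between values of $Q$, which gives necessity. Conversely, if $U'=Q$, the displayed payoff has derivative $(v-x)Q'(x)$ in $x$. It therefore rises until $x=v$ and falls afterwards, which gives sufficiency for early and late arrivals at once.

The argument never inverts $w$, and it needs no first-order condition at an interior maximum. It also dispenses with the hypothesis of \citet{ckm} that each buyer's set of optimal times be connected. That property becomes a conclusion.

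One point in the original statement must be corrected. Its equilibrium concept asks every buyer to choose her \emph{earliest} best response. Under the stated conditions every buyer does choose a best response, and it is the earliest one for all $v<1$, which is the range treated in the original proof. At $v=1$ there can be an earlier time that is equally good. Theorem~\ref{thm:suff} gives the exact condition that excludes this tie, and Proposition~\ref{prop:tie} shows that the tie can occur.

\paragraph{Existence and uniqueness.}
The identity $U'=Q$ also shows in a few lines that each such schedule has at most one regular VBT equilibrium. For constant and linear schedules we construct it. This recovers the existence and uniqueness assertions in Propositions~4 and~5 of \citet{ckm}. Their results on the seller's best schedule in two simplified markets are separate from the characterization, and we do not address them.

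\subsection{Related Works}

The model, the differential equation and its boundary conditions are due to \citet{ckm}. They prove necessity by differentiating the payoff in time, which calls for a derivative of $w^{-1}$ and an interior maximizer. Regularity, however, supplies only a right derivative of $w$, which may vanish, and the target time may be an endpoint of the horizon. Their sufficiency proof takes $w(v)$ to be a global maximizer, and infers from connectedness of the set of maximizers that the payoff is non-increasing afterwards. Both steps need an argument, and the derivative $(v-x)Q'(x)$ supplies it. We use none of their results.

Threshold strategies for a continuous price path appear earlier in \citet{bcp}. They prove existence of an equilibrium for two valuations and develop an optimal control approach for general distributions. In a related market, \citet{bs} implement optimal cutoffs by posted prices and a final auction.

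Our method is classical in auction theory. The squeeze that yields the envelope formula, and the converse for monotone winning probabilities, come from \citet[Lemma~2]{myerson}; see \citet{ms} for general envelope theorems. Checking an equilibrium by letting one type imitate another is the textbook treatment of the first-price auction \citep[Chapter~2]{krishna}. Our uniqueness proof uses the usual squared-difference argument for differential equations with a monotone right-hand side. What we add is the observation that the equation of \citet{ckm} is the envelope formula, together with its consequences for their model.

\subsection{Paper Organization}

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:eq} states the characterization, and Section~\ref{sec:exist} treats existence and uniqueness. Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}, where Sections~\ref{app:id}--\ref{app:suff} prove the characterization.

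\section{Problem Setup}\label{sec:setup}

\subsection{The Market Model}

One item is on sale during $[0,T]$. Buyers arrive by a Poisson process of rate $\lambda>0$, with independent valuations that are uniform on $[0,1]$. The seller announces a continuous, non-increasing schedule $p:[0,T]\to\mathbb{R}_+$. We write
\[
c:=p(T),\qquad t_c:=\min\{t:p(t)=c\}
\]
for the lowest price and the first time at which it is offered. If $c>1$, nobody ever buys, so we assume $c\le1$.

We call $p$ \emph{admissible} if, in addition, its restriction to $[0,t_c]$ is differentiable. Derivatives at the endpoints are one-sided, and $p'(0):=0$ if $t_c=0$. This covers the differentiable schedules of \citet{ckm}, as well as the schedules $\max\{b-mt,0\}$, which may have a kink at $t_c$.

\subsection{Buyer's Decision Problem}

A buyer with valuation $v$ and arrival time $\alpha$ picks a target time $t\in[\alpha,T]\cup\{\infty\}$, where $\infty$ means not buying. Suppose that her rivals pick their times by a rule $\sigma(v,\alpha)$. Let $S(t)$ be the probability that no rival has a target time at or before $t$. Her expected utility is
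\[
\Pi(t;v)=(v-p(t))\,S(t)\quad\text{for }t\in[0,T],\qquad \Pi(\infty;v)=0.
\]
As in \citet{ckm}, the rule $\sigma$ is an \emph{equilibrium} if
\begin{equation}\label{eq:eq}
\sigma(v,\alpha)=\inf\argmax_{t\in[\alpha,T]\cup\{\infty\}}\Pi(t;v)
\qquad\text{for all }v\in[0,1],\ \alpha\in[0,T].
\end{equation}

\section{Equilibrium Analysis}\label{sec:eq}

\subsection{Value-Based Threshold Strategies}

\begin{definition}[Regular VBT strategy; \citealp{ckm}]
A function $w:[0,1]\to[0,T]\cup\{\infty\}$ induces the VBT strategy $\sigma(v,\alpha)=\max\{w(v),\alpha\}$. Put $\underline v:=\inf\{v:w(v)<\infty\}$ and $\overline v:=\sup\{v:w(v)>0\}$, with $\sup\emptyset=0$. The function $w$ is \emph{regular} if it is non-increasing on $[0,1]$, strictly decreasing on $[\underline v,\overline v]$, continuous on $(\underline v,\overline v]$, and right-differentiable on $[\underline v,\overline v)$.
\end{definition}

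From now on, every derivative with respect to a valuation is a right derivative.

\subsection{Characterization of VBT Equilibrium}

\subsubsection{Payoffs from Imitation}

Let the rivals follow a regular $w$. A rival targets a time at or before $t$ exactly when she arrives by $t$ and her valuation $x$ satisfies $w(x)\le t$. The number of such rivals is Poisson, so
\begin{equation}\label{eq:S}
S(t)=\exp\bigl(-\lambda t\,|\{x:w(x)\le t\}|\bigr),
\end{equation}
where $|\cdot|$ denotes length. Thus $S$ is positive and non-increasing. It is also continuous, because $w$ takes each value in $(0,T]$ at most once. Hence the infimum in \eqref{eq:eq} is attained, and it is the earliest best response.

The following proposition contains the only computation that the characterization needs.

\begin{proposition}[Envelope form]\label{prop:id}
Let $p$ be admissible, and let $w$ be regular with $w(c)=t_c$. For $x\in[c,1]$ define
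\[
Q(x):=e^{-\lambda(1-x)w(x)},\qquad U(x):=\bigl(x-p(w(x))\bigr)Q(x).
\]
Then $S(w(x))=Q(x)$, and for every valuation $v$,
\begin{equation}\label{eq:imitate}
\Pi(w(x);v)=U(x)+(v-x)Q(x).
\end{equation}
At each $v\in[c,1)$ where $w'(v)$ exists, we have $Q'(v)\ge\lambda w(v)Q(v)$, and the equation
\begin{equation}\tag{$*$}\label{eq:ode}
\Bigl[\lambda(1-v)\bigl(v-p(w(v))\bigr)+p'(w(v))\Bigr]\,w'(v)
=\lambda\,w(v)\bigl(v-p(w(v))\bigr)
\end{equation}
is equivalent to $U'(v)=Q(v)$.
\end{proposition}

\subsubsection{Necessary Conditions}

\begin{theorem}[Necessary conditions]\label{thm:necc}
Let $p$ be admissible. If a regular $w$ induces an equilibrium, then:
\begin{enumerate}[(i)]
\item $w(v)=\infty$ for $v\in[0,c)$;
\item $w(c)=t_c$;
\item for $v\in[c,1)$, the right derivative $w'(v)$ exists and satisfies \eqref{eq:ode};
\item $p(w(v))\le v$ for $v\in[c,1]$.
\end{enumerate}
\end{theorem}

This is Theorem~1 of \citet{ckm}, where \eqref{eq:ode} is divided by the bracket. The division is valid whenever $v>c$ and $w(v)>0$: such a buyer has positive equilibrium utility, so the right side of \eqref{eq:ode} is positive. Where the bracket vanishes, as it does at $v=c$ under a constant price, the quotient is $0/0$ and must be read as \eqref{eq:ode}.

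\subsubsection{Sufficient Conditions}

\begin{theorem}[Sufficient conditions]\label{thm:suff}
Let $p$ be admissible, and let the rivals follow a regular $w$ that satisfies (i)--(iii) of Theorem~\ref{thm:necc}. Then $\max\{w(v),\alpha\}$ is a best response for every type $(v,\alpha)$, and it is the earliest best response whenever $v<1$. It is also the earliest for all types with $v=1$, so that \eqref{eq:eq} holds without exception, if and only if
\begin{equation}\label{eq:tie}
p(t)>p(w(1))\qquad\text{for all }t\in[0,w(1)).
\end{equation}
Moreover, whether or not \eqref{eq:tie} holds, $\argmax_{t\in[0,T]}\Pi(t;v)$ is connected for each $v\in[c,1)$.
\end{theorem}

Theorem~2 of \citet{ckm} assumes condition (iv) and this connectedness in addition to (i)--(iii), and it omits \eqref{eq:tie}. Condition \eqref{eq:tie} is automatic if $w(1)=0$, or if $p$ is strictly decreasing on $[0,t_c]$. It concerns only how one valuation breaks a tie, but it does not follow from their hypotheses.

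\begin{proposition}[A tie at the top valuation]\label{prop:tie}
For $\lambda=1$ and $T=2$, there are a continuously differentiable, non-increasing schedule $p$ and a regular $w$ that satisfy (i)--(iv), with the bracket in \eqref{eq:ode} nonzero on $[c,1)$, but violate \eqref{eq:tie}.
\end{proposition}

\section{Uniqueness, and Existence for Two Stylized Schedules}\label{sec:exist}

Equation \eqref{eq:ode} can be singular, so uniqueness does not follow directly from the Picard--Lindel\"of theorem. The envelope form avoids this difficulty. Between two equilibria, the one in which a buyer waits longer gives her a higher $U$ and a weakly lower $Q=U'$. The two utility functions therefore cannot move apart.

\begin{proposition}[Uniqueness]\label{prop:unique}
For an admissible schedule, at most one regular $w$ induces an equilibrium.
\end{proposition}

For existence, Theorem~\ref{thm:suff} leaves only the task of finding a regular solution of (i)--(iii) that satisfies \eqref{eq:tie}.

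\begin{proposition}[Constant and linear schedules]\label{prop:linear}
Let $p(t)=\max\{b-mt,0\}$ with $b\in[0,1]$ and $m\ge0$. Then exactly one regular $w$ induces an equilibrium. If $p$ is constant, this $w$ equals $\infty$ on $[0,c)$ and $0$ on $[c,1]$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The differential equation for a regular VBT equilibrium is the envelope formula of a one-dimensional auction. Arrival times add no further incentive constraint, because the formula makes each participating buyer's payoff rise until her target time and fall after it. In particular, the connectedness check can be omitted when equilibria are computed.

We do not claim that every admissible schedule has a regular VBT equilibrium, or that there are no equilibria outside this class. Apart from the tie at $v=1$, however, the only possible obstacle to existence is that (i)--(iii) have no regular solution. Describing the schedules for which this happens is a natural next question.

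\appendix

\section{Proofs}\label{app}

We use the standard fact that a continuous function $h$ with a non-negative right derivative is non-decreasing. (For $\varepsilon>0$, the function $h(x)+\varepsilon x$ can attain its maximum over a closed interval only at the right endpoint. Let $\varepsilon\to0$.)

\subsection{Proof of Proposition~\ref{prop:id}}\label{app:id}

\begin{proof}
If $w(x)>0$, regularity gives $\{y:w(y)\le w(x)\}=[x,1]$, so $S(w(x))=Q(x)$ by \eqref{eq:S}. If $w(x)=0$, both sides equal $1$. Equation \eqref{eq:imitate} follows.

Since $w'\le0$, we have $Q'=\lambda\bigl(w-(1-v)w'\bigr)Q\ge\lambda wQ$. With $g:=v-p(w)$, the product rule applied to $U=gQ$ gives
\[
U'-Q=Q\cdot\Bigl(\lambda wg-\bigl[\lambda(1-v)g+p'(w)\bigr]w'\Bigr),
\]
which vanishes exactly when \eqref{eq:ode} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necc}}\label{app:necc}

\begin{proof}
By \eqref{eq:eq} with $\alpha=0$, the time $w(v)$ is the earliest maximizer of $\Pi(\cdot\,;v)$. A buyer with $v<c$ loses from every purchase, which gives (i). A buyer with $v=c$ loses before $t_c$ and earns zero from then on, which gives (ii). Optimal payoffs are non-negative, which gives (iv).

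For (iii), fix $v\in[c,1)$. If $v<\overline v$, then $w'(v)$ exists by regularity. Otherwise time $0$ is optimal for every valuation $x>v$, and hence for $v$ by letting $x\downarrow v$. In that case $w=0$ on $[v,1]$, and again $w'(v)$ exists.

For $x>v$, neither of the valuations $x$ and $v$ gains by imitating the other. By \eqref{eq:imitate}, this says
\[
Q(v)\le\frac{U(x)-U(v)}{x-v}\le Q(x).
\]
Letting $x\downarrow v$ gives $U'(v)=Q(v)$, which is \eqref{eq:ode}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

\begin{proof}
For $v<c$, the only best response is $\infty=w(v)$. Fix $v\in[c,1]$. On $[c,1]$, the function $w$ is right-continuous by (iii) and left-continuous by regularity. So $f(x):=\Pi(w(x);v)$ is continuous there. By \eqref{eq:imitate} and $U'=Q$,
\[
f'(x)=(v-x)\,Q'(x)\qquad\text{for }x\in[c,1).
\]
Since $Q'\ge\lambda wQ\ge0$, the function $f$ is non-decreasing on $[c,v]$ and non-increasing on $[v,1]$.

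\emph{Times after $w(v)$.} The map $w$ sends $[c,v]$ onto $[w(v),t_c]$ and reverses order, so $\Pi(\cdot\,;v)$ is non-increasing on $[w(v),t_c]$. On $[t_c,T]$ it equals $(v-c)S$, which is non-increasing and non-negative. Hence $\Pi(\cdot\,;v)$ is non-increasing on $[w(v),T]\cup\{\infty\}$.

\emph{Times before $w(v)$.} Suppose $w(v)>0$. Since $S=1$ on $[0,w(1)]$,
\begin{equation}\label{eq:early}
\Pi(w(1);v)-\Pi(t;v)=p(t)-p(w(1))\ge0\qquad\text{for }t\le w(1).
\end{equation}
If $v=1$, this shows that no earlier time is better than $w(v)$, and that all are strictly worse exactly when \eqref{eq:tie} holds. If $v<1$, then $w>0$, and hence $f'<0$, just to the right of $v$. Thus $f(x)<f(v)$ for all $x\in(v,1]$. So $w(1)$ and all other times in $[w(1),w(v))$ are strictly worse than $w(v)$, and by \eqref{eq:early} so are the times before $w(1)$.

It follows that $w(v)$ is a best response when $\alpha\le w(v)$, and that $\alpha$ is one when $\alpha>w(v)$. This response is the earliest for all $\alpha$ unless $v=1$ and \eqref{eq:tie} fails. For $v<1$, the two paragraphs above also show that the maximizers in $[0,T]$ form an interval starting at $w(v)$.
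\end{proof}

\subsection{Proof of Proposition~\ref{prop:tie}}

\begin{proof}
Take the regular function $w(v)=1+\sqrt{1-v^2}$. Then $Q(v)=e^{-(1-v)w(v)}$ is continuously differentiable on $[0,1]$, with $Q'>0$ and $Q'(0)=2Q(0)$. Put $I(v)=\int_0^vQ(x)\,\mathrm{d}x$. Define $p$ on $[1,2]$ by
\[
p(w(v))=v-\frac{I(v)}{Q(v)},
\]
and let $p$ equal $p(1)$ on $[0,1]$. For $0<v<1$,
\[
p'(w(v))=-\frac{Q'(v)\,I(v)}{Q(v)^2}\cdot\frac{\sqrt{1-v^2}}{v}<0.
\]
This tends to $0$ as $v\to1$ and to $-2$ as $v\to0$. So $p$ is continuously differentiable and non-increasing on $[0,2]$, with $c=0$ and $t_c=2=w(0)$. Since $U=I\ge0$, conditions (i)--(iv) hold by Proposition~\ref{prop:id}. The bracket in \eqref{eq:ode} equals $-2$ at $v=0$, and it is nonzero on $(0,1)$ because the right side is positive there. Finally, $p$ is constant on $[0,w(1)]=[0,1]$, so \eqref{eq:tie} fails.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unique}}

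\begin{proof}
Let regular functions $w_1,w_2$ induce equilibria, and index the associated functions accordingly. By Theorem~\ref{thm:necc}, both equal $\infty$ below $c$, and $U_j(c)=0$ and $U_j'=Q_j$. As in Section~\ref{app:suff}, each $w_j$, and hence each $U_j$, is continuous on $[c,1]$.

Suppose that $t:=w_1(v)<w_2(v)$. Every $x$ with $w_2(x)\le t$ exceeds $v$, so $S_2(t)\ge Q_1(v)$ by \eqref{eq:S}. Since $p(t)\le v$, and $w_2(v)$ is the earliest maximizer of $\Pi_2(\cdot\,;v)$,
\begin{equation}\label{eq:compare}
U_1(v)\le\Pi_2(t;v)<U_2(v),\qquad\text{while}\qquad Q_1(v)\ge Q_2(v).
\end{equation}
By symmetry, $(U_1-U_2)(Q_1-Q_2)\le0$ throughout $[c,1]$. Thus $(U_1-U_2)^2$ vanishes at $c$ and has a non-positive right derivative, so $U_1=U_2$. The strict inequality in \eqref{eq:compare} now forces $w_1=w_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
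The schedule is admissible and strictly decreasing on $[0,t_c]$, so \eqref{eq:tie} is automatic. By Theorem~\ref{thm:suff} and Proposition~\ref{prop:unique}, it suffices to find a regular $w$ satisfying (i)--(iii). If $p$ is constant, the stated $w$ does so, because both sides of \eqref{eq:ode} vanish.

Otherwise $b,m>0$, so $t_c>0$ and $c=b-mt_c<1$. Put $g:=v-b+mw$ and $E:=m-\lambda(1-v)g$. On the open set $\Omega=\{(v,w):v<1,\ E>0\}$, consider the smooth equation
\[
w'=-\frac{\lambda g}{E}\,w,\qquad\text{along which}\qquad g'=1-\frac{\lambda mw}{E}\,g.
\]
For $w\in[0,t_c]$ this is \eqref{eq:ode}. At $(c,t_c)$ we have $g=0$ and $E=m$. The Picard--Lindel\"of theorem therefore gives a solution from this point on a maximal interval $[c,v^*)$, with $v^*\le1$. Reading the two displayed equations as linear equations for $w$ and $g$ shows that $w>0$ and $g>0$ on $(c,v^*)$. Hence $w$ decreases strictly to a limit $\ell\ge0$.

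We claim that $v^*=1$ or $\ell=0$. If $v^*<1$, maximality gives $(v^*,\ell)\notin\Omega$, so $E\to0$ and $g$ has a positive limit. If also $\ell>0$, then $g'\to-\infty$. The positive function $E=m-\lambda(1-v)g$ then increases near $v^*$, which contradicts $E\to0$.

Set $w(v^*)=\ell$, $w=0$ on $(v^*,1]$, and $w=\infty$ on $[0,c)$. This function is regular, and by the claim it satisfies (i)--(iii).
\end{proof}

\end{document}
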